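# Fixed points of Gromov-Wasserstein type feedback are clusterings

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we study the feedback iteration of Ryner and Karlsson, which repeatedly reweights a prior kernel by a Gaussian function of the current diffusion distance. The method was designed to open a spectral gap and make clusters orthogonal, but it has been analyzed only for weak feedback. We prove that its fixed points have both properties, with bounds that depend neither on the number of points nor on the number of clusters.

For a positive semidefinite prior and feedback strength $c$, every eigenvalue of every fixed point satisfies $2c\lambda(1-\lambda^2)\le1$. Once $c$ exceeds an absolute constant, every fixed point lies within $(1+o(1))/(2c)$ of the averaging operator of a partition whose blocks are exponentially well isolated. The constant $1/2$ is optimal. A local version holds for all $c>0$ and all positive symmetric priors.

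We also decide whether the method converges on Gaussian priors. The doubly stochastic iteration always does. The row-normalized iteration can oscillate forever, for every $c$, without opening a gap.

## 1 Introduction

Spectral clustering [13] and diffusion maps [5] turn a data set into a random walk and look for sets that the walk rarely leaves. Guarantees for such methods usually assume that good clusters are present [4, 12]. In practice the transition matrix is often sharpened first, for example by doubly stochastic normalization [9, 19] or by iterating a nonlinear map [6, 8].

Ryner and Karlsson [15] proposed a sharpening motivated by the Gromov-Wasserstein cost. Each transition is penalized by the squared diffusion distance between its endpoints, the distance is recomputed, and the step is repeated. They established convergence to a unique fixed point when the feedback is small enough for the given prior. For stronger feedback they observed erratic behavior and multiple solutions. The property that gives the method its name, *orthogonalization*, was supported by heuristics and experiments.

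We prove this property without assuming that the data contain clusters. The feedback places a Gaussian factor in the kernel along every direction of the diffusion embedding, and positivity then limits how far the walk can jump in that direction. At a fixed point the embedding is made of the walk's own transition probabilities. This forces the walk to be almost idempotent.

### 1.1 Our contribution

We prove the following results.

- A spectral gap common to all fixed points of all positive semidefinite priors, as soon as $c>3\sqrt3/4$ (Theorem 3.2).
- Our main result, a dimension-free description of every fixed point as a clustering at the scales that $c$ resolves (Theorem 3.4). Its rates are optimal (Section 5.1).
- Convergence of the doubly stochastic iteration for all $c$ and all positive semidefinite priors, with a bound on the growth of each eigenvalue (Theorem 4.1).
- An estimate of the spatial resolution of the method (Theorem 5.1), and Gaussian data on which the row-normalized iteration never settles (Theorem 5.2).

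## 2 Background

In this section we fix notation and recall the earlier work that we use.

### 2.1 Diffusion maps and the feedback iteration

Let $X$ have $N$ points. A *chain* is a symmetric, strictly positive probability distribution $\gamma$ on $X\times X$. Its stationary distribution is $\pi(x)=\sum_y\gamma(x,y)$, and we call $\pi(A)$ the *mass* of $A$. Its transition kernel is $p(x,y)=\gamma(x,y)/\pi(x)$. Inner products and norms are those of $L^2(\pi)$ unless stated otherwise.

The operator $Pf(x)=\sum_yp(x,y)f(y)$ is self-adjoint, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N$. We put $\lambda_{N+1}=0$. Write $\gamma(A,B)$ for $\gamma(A\times B)$, and define the escape probability and the Dirichlet form by
$$\Phi(S)=\frac{\gamma(S,S^c)}{\pi(S)},\qquad \mathcal E(f)=\langle f,(I-P)f\rangle .$$
With $r_x=p(x,\cdot)/\pi$, the operator and the squared diffusion distance [5] are given by
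$$Pt(x)=\langle r_x,t\rangle,\qquad L_p(x,y)=\|r_x-r_y\|^2 .$$

Fix a symmetric, strictly positive *prior* $k(x,y)$ and a number $c>0$, called $c_2$ in [15]. The iteration is
$$\gamma_{n+1}(x,y)=\frac{k(x,y)\,e^{-cL_{p_n}(x,y)}}{D_n(x)D_n(y)}. \tag{1}$$
In the *row-normalized* version [15, Section 3.3], $D_n$ is constant. In the *doubly stochastic* version [15, Section 4.1], $D_n$ is the unique positive function that makes $\pi_{n+1}$ uniform [16]. The constant weight $1/\pi$ is omitted from $L_p$ there, which only rescales $c$.

We call a chain a *fixed point* if, for some positive function $D$,
$$\gamma(x,y)=\frac{k(x,y)\,e^{-cL_p(x,y)}}{D(x)D(y)}. \tag{2}$$
This covers both versions, and no stability is assumed.

### 2.2 Positive semidefinite kernels

The Gaussian kernel of any Euclidean configuration is positive semidefinite (PSD). The PSD property is preserved by entrywise products and by symmetric diagonal scaling.

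Throughout, $\Lambda\ge1$ is a number such that $k_0\le k\le\Lambda k_0$ entrywise for some PSD kernel $k_0$. For the Gaussian priors of [5], with any bandwidth and any density normalization, we may take $\Lambda=1$. For a general prior we may take $\Lambda=\max k/\min k$. We use the increasing function
$$\ell(m)=m\log(e\Lambda/m),\qquad 0<m\le1 .$$

### 2.3 Spectral gaps and partitions

Oveis Gharan and Trevisan [14, Corollary 1.8] showed that a sufficiently large gap after the $\kappa$-th eigenvalue yields a partition into $\kappa$ isolated and internally well connected sets. See also [17]. Their hypothesis and conclusion involve powers of $\kappa$. Here $\kappa$ is not bounded in terms of $c$, so we construct the partition directly from (2).

## 3 Main approach

In this section we first prove two inequalities for chains that contain a Gaussian factor. One of them gives the spectral gap, and the other gives the clusters.

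### 3.1 Chains with a Gaussian factor

Part (i) below is the Gaussian domination argument known from statistical mechanics [7] and from lattices [2]. Part (ii) is a form of the uncertainty inequality in Bargmann's space [3].

**Lemma 3.1.** *Let $\gamma(x,y)=w(x,y)e^{-c(u(x)-u(y))^2}$ be a chain, where $w_0\le w\le\Lambda w_0$ entrywise and $w_0$ is PSD.*

*(i) For $s>0$ we have $\gamma\{(x,y):u(x)-u(y)\ge s\}\le\Lambda e^{-cs^2}$.*

*(ii) If $\Lambda=1$, then for every $f$,*
$$\langle u,f\rangle^2\le\langle f,Pf\rangle\Big(\frac1{2c}+\langle u,Pu\rangle\Big).$$

*Proof.* (i) Put $F(s)=\sum_{x,y}w(x,y)e^{-c(u(x)-u(y)-s)^2}$, and define $F_0$ in the same way from $w_0$. If $\xi$ is a centered normal variable with variance $2c$, then
$$F_0(s)=\mathbb E\Big[e^{-i\xi s}\sum_{x,y}w_0(x,y)e^{i\xi u(x)}e^{-i\xi u(y)}\Big].$$
The inner sum is nonnegative, so $F_0(s)\le F_0(0)\le F(0)=1$. Hence $F(s)\le\Lambda$. The claim follows because
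$$F(s)=\sum_{x,y}\gamma(x,y)e^{2cs(u(x)-u(y))-cs^2}\ge e^{cs^2}\gamma\{u(x)-u(y)\ge s\}.$$

(ii) The kernel $w'(x,y)=\gamma(x,y)e^{-2cu(x)u(y)}$ is a diagonal scaling of $w$, and is therefore PSD. Let $[f,g]=\sum w'(x,y)f(x)g(y)$ and $[f]=[f,f]$. Expanding the exponential gives
$$\langle g,Pf\rangle=\sum_{n\ge0}\frac{(2c)^n}{n!}[u^ng,u^nf]. \tag{3}$$
Since $\langle u,f\rangle=\langle1,P(uf)\rangle$, the Cauchy-Schwarz inequality yields
$$\langle u,f\rangle^2\le\Big(\sum_{n\ge0}\frac{(2c)^{n+1}}{(n+1)!}[u^{n+1}f]\Big)\Big(\sum_{n\ge0}\frac{(1+n)(2c)^{n-1}}{n!}[u^n]\Big).$$
By (3), the first factor is at most $\langle f,Pf\rangle$ and the second equals $\frac1{2c}\langle1,P1\rangle+\langle u,Pu\rangle$. ∎

To apply the lemma, let $\|t\|=1$ and $u=Pt$, and let $Q$ be the orthogonal projection onto $t^\perp$. Then
$$L_p(x,y)=(u(x)-u(y))^2+\|Qr_x-Qr_y\|^2, \tag{4}$$
and $e^{-c\|Qr_x-Qr_y\|^2}$ is PSD. Thus Lemma 3.1 holds, with this $u$, for the chain obtained from $p$ by one step of (1). In particular, every fixed point satisfies
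$$\gamma\{Pt(x)-Pt(y)\ge s\}\le\Lambda e^{-cs^2/\|t\|^2}\qquad(t\ne0,\ s>0). \tag{5}$$

### 3.2 The spectral gap

For $c>3\sqrt3/4$, let $\lambda_-<\lambda_+$ be the roots of $2c\lambda(1-\lambda^2)=1$ in $(0,1)$. They satisfy $\lambda_-=\frac1{2c}+O(c^{-3})$ and $\lambda_+=1-\frac1{4c}+O(c^{-2})$.

**Theorem 3.2.** *If $k$ is PSD, then every eigenvalue of every fixed point satisfies $\lambda\ge0$ and $2c\lambda(1-\lambda^2)\le1$. For $c>3\sqrt3/4$, the interval $(\lambda_-,\lambda_+)$ therefore contains no eigenvalue.*

*Proof.* By (2), $\gamma$ is PSD. Let $P\psi=\lambda\psi$ with $\|\psi\|=1$. Lemma 3.1(ii) with $u=\lambda\psi$ and $f=\psi$ gives $\lambda^2\le\lambda(\frac1{2c}+\lambda^3)$. ∎

The next estimate is local and holds for every prior.

**Lemma 3.3.** *At a fixed point, if $f$ is supported on a set $A$ of mass $m$, then*
$$\|(I-P)Pf\|^2\le\frac{2\ell(m)}c\|f\|^2 .$$

*Proof.* Let $\|t\|=1$ and $u=Pt$. By Jensen's inequality and (5),
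$$\|1_A(I-P)u\|^2\le\sum_{x\in A,\,y}\gamma(x,y)(u(x)-u(y))^2\le\int_0^\infty\min\{m,2\Lambda e^{-cs}\}\,ds .$$
The integral equals $\frac mc\log\frac{2e\Lambda}m\le2\ell(m)/c$. Now take adjoints. ∎

### 3.3 Orthogonalization

Given disjoint sets $S_1,\dots,S_\kappa$, let $\Pi$ be the orthogonal projection onto the span of their indicators. It replaces a function by its mean on each $S_j$, and by zero elsewhere.

**Theorem 3.4.** *There is an absolute constant $C$ with the following property. For every $X$, every prior, every $c>0$ and every fixed point, there are disjoint nonempty sets $S_1,\dots,S_\kappa$, with $\kappa\ge0$, such that:*

*(a) For each $j$,*
$$\Phi(S_j)\le\pi(S_j)\exp\Big(-\frac{c}{100\,\pi(S_j)}\Big).$$

*(b) If $f$ is supported on a set of mass $m$, then*
$$\|Pf-\Pi f\|^2\le C\,\frac{m\log(e\Lambda/m)}{c}\,\|f\|^2 .$$

*(c) If $c\ge1000\log(e\Lambda)$, then the sets partition $X$, and*
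$$\|P-\Pi\|^2\le C\,\frac{\log(e\Lambda)}c,\qquad\sum_{i\le\kappa}(1-\lambda_i)\le e^{-c/100}.$$

*(d) If $\Lambda=1$ and $c\ge1000$, then $\lambda_{\kappa+1}\le\lambda_-$ and*
$$\|P-\Pi\|\le\lambda_-+2e^{-c/200}=\frac1{2c}+O(c^{-3}).$$

Parts (a) and (b) describe all masses $m$ with $\ell(m)\ll c$. A cluster of such a mass is almost never left, and the walk mixes inside it in one step. A set of such a mass that avoids the clusters is left almost surely in one step.

*Proof.* Let $m_*$ be the largest $m\in(0,1]$ with $1000\,\ell(m)\le c$. For $a\le m_*$ we have $c/a\ge1000\log(e\Lambda/a)$. Since $1000(\frac1{64}-\frac1{100})=5.625$ and $9e^{-5.625}<\frac1{30}$, this gives
$$9\Lambda e^{-c/(64a)}\le\tfrac1{30}a^3e^{-c/(100a)}\qquad(a\le m_*). \tag{6}$$
Call a nonempty set $A$ *cohesive* if $\gamma(A,A)\ge\frac45\pi(A)$.

**Step 1. Isolating a cohesive set.** Let $A$ be a cohesive set of mass $a$ with no cohesive proper subset. We claim that some $T\supseteq A$ satisfies
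$$\pi(T)\le\tfrac95a,\qquad\gamma(T,T^c)\le9\Lambda e^{-c/(64a)}. \tag{7}$$
For $x\in A$, minimality gives
$$2\gamma(\{x\},A)\ge\gamma(A,A)-\gamma(A\setminus\{x\},A\setminus\{x\})\ge\tfrac45\pi(x).$$
Hence $u=P1_A$ is at least $\frac25$ on $A$. Put $T=\{u\ge\frac14\}$ and $R=\{\frac18<u<\frac14\}$. Then $\pi(T\setminus A)\le4\gamma(A^c,A)\le\frac45a$.

The function $u$ drops by at least $\frac18$ on any transition from $A$ to $R$, or from $T$ to $\{u\le\frac18\}$. By (5) with $t=1_A$, each of these two events has probability at most $\Lambda e^{-c/(64a)}$. The definition of $u$ also gives $\pi(R)\le8\gamma(R,A)$. Now (7) follows from
$$\gamma(T,T^c)\le\pi(R)+\gamma(T,\{u\le\tfrac18\}).$$

**Step 2. Choosing the clusters, smallest first.** Put $X_1=X$. If $X_j$ contains a cohesive set of mass at most $m_*$, choose one of least mass $a_j$. Let $T_j$ be the set that Step 1 gives for it, and put
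$$S_j=T_j\cap X_j,\qquad X_{j+1}=X_j\setminus S_j .$$
Otherwise stop, with $\kappa=j-1$. The $a_j$ are nondecreasing, their sum is at most $1$, and $a_j\le\pi(S_j)\le\frac95a_j$. By (6) and (7),
$$\beta_i:=\sum_{j\le i}\gamma(S_j,X_{j+1})\le\tfrac1{30}a_i^2e^{-c/(100a_i)}. \tag{8}$$

Suppose that $m_*=1$, which is the hypothesis of (c). Then $\kappa\ge1$ because $X$ is cohesive. The remainder $X_{\kappa+1}$ is not cohesive, so its mass is at most $5\beta_\kappa\le a_\kappa/6$. In this case we add the remainder to $S_\kappa$ and redefine $X_{\kappa+1}=\emptyset$. This preserves (8).

In all cases $a_j\le\pi(S_j)<2a_j$. Since $\gamma(S_j,S_j^c)\le\beta_j$, we have $\Phi(S_j)\le\frac1{30}a_je^{-c/(100a_j)}$, which proves (a).

Let $\Pi_i$ be the projection associated with $S_1,\dots,S_i$. Then
$$\sigma_i:=\operatorname{tr}\big(\Pi_i(I-P)\Pi_i\big)=\sum_{j\le i}\Phi(S_j)\le\tfrac1{30}e^{-c/(100a_i)},\qquad\|(I-P)\Pi_i\|^2\le2\sigma_i, \tag{9}$$
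where the last bound uses $(I-P)^2\preceq2(I-P)$. We set $\beta_0=\sigma_0=0$ and $\Pi_0=0$.

**Step 3. No cluster has been missed.** Call $A$ *minor* if $\pi(A\cap S_j)\le\frac12\pi(S_j)$ for all $j$, and $\pi(A\cap X_{\kappa+1})\le m_*$. We claim that minor sets satisfy $\gamma(A,A^c)\ge\frac1{10}\pi(A)$.

Let $i$ be the number of indices with $a_j\le\pi(A)$. Split $A$ into the pieces $A\cap S_j$, $j\le i$, and $A\cap X_{i+1}$. The piece $A\cap S_j$ lies in $X_j$ and has mass less than $a_j$. The last piece has mass less than $a_{i+1}$ if $i<\kappa$, and at most $m_*$ if $i=\kappa$. So no piece is cohesive, and (8) gives
$$\gamma(A,A)\le\tfrac45\pi(A)+2\beta_i\le\tfrac9{10}\pi(A),$$
as claimed.

We now use the standard Cheeger argument [10]. If $w\ge0$ has minor support, integration over the level sets of $w^2$ gives
$$\tfrac1{10}\|w\|^2\le\tfrac12\sum_{x,y}\gamma(x,y)|w(x)^2-w(y)^2|\le\sqrt{2\mathcal E(w)}\,\|w\| .$$
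For general $w$ we have $\mathcal E(w)\ge\mathcal E(w^+)+\mathcal E(w^-)$. Therefore, whenever $\{w>0\}$ and $\{w<0\}$ are both minor,
$$\|w\|^2\le200\,\mathcal E(w),\qquad\text{and hence}\qquad\|w\|\le200\,\|(I-P)w\|. \tag{10}$$

**Step 4. Proof of (b) and (c).** Let $\|f\|=1$ and $\varepsilon^2=\ell(m)/c$. If $m>m_*$, then $\varepsilon^2>1/1000$, and (b) follows from $\|P-\Pi\|\le2$. Otherwise put
$$M=\min\Big\{1,\frac{c}{1000\log(e\Lambda/m)}\Big\}.$$
Then $M\ge m$, so $1000\,\ell(M)\le c$ and $M\le m_*$. Let $i$ be the number of indices with $a_j\le M$. Since $c/M\ge1000\log(e/m)$ and $c/M\ge c$, (9) gives
$$\|(I-P)\Pi_i\|^2\le e^{-c/(100M)}\le me^{-c/200}\le200\varepsilon^2 . \tag{11}$$
If $M=1$, then $i=\kappa$ and $X_{i+1}=\emptyset$. If $M<1$, then $m/M=1000\varepsilon^2$.

Let $u=Pf$, so that $\|u\|_1\le\|f\|_1\le\sqrt m$ in $L^1(\pi)$. Write $u=v+v'+w$, with $v$ and $v'$ defined as follows.

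- On each $S_j$ with $j\le i$, the function $v$ equals a $\pi$-median of $u$ on $S_j$. It vanishes on $X_{i+1}$. Then $\|v\|^2\le2\|u\|^2\le2$.
- The function $v'$ is $u1_{X_{i+1}}$ clipped to $[-\tau,\tau]$, where $\tau=2\sqrt m/M$. It is zero if $M=1$. Otherwise $\|v'\|^2\le\tau\sqrt m=2000\varepsilon^2$.

By Markov's inequality, the part of the support of $w$ in $X_{i+1}$ has mass at most $M/2$. Since $\pi(S_j)>M$ for $j>i$, the sets $\{w>0\}$ and $\{w<0\}$ are minor. By (10), Lemma 3.3 and (11),
$$\|w\|\le200\big(\|(I-P)u\|+\|(I-P)v\|+2\|v'\|\big)=O(\varepsilon).$$

Finally, write
$$Pf-\Pi f=(I-\Pi_i)u+\Pi_i(P-I)f-(\Pi-\Pi_i)f .$$
The first term has norm at most $\|u-v\|=O(\varepsilon)$. The second is $O(\varepsilon)$ by (11). The third vanishes if $M=1$, and otherwise its squared norm is
$$\sum_{j>i}\frac{\langle f,1_{S_j}\rangle^2}{\pi(S_j)}\le\frac{\|f\|_1^2}M\le1000\varepsilon^2 .$$
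This proves (b). In (c), the partition comes from Step 2 and the first bound is (b) with $m=1$. The second bound follows from (9) and Ky Fan's trace inequality.

**Step 5. Proof of (d).** Let $\Pi u=0$ and $\|u\|=1$, and let $v$ equal a median of $u$ on each cluster. Then $\|u-v\|\ge1$ and $\mathcal E(v)\le2\sigma_\kappa\le e^{-10}/15$. Applying (10) to $u-v$ gives
$$\mathcal E(u)^{1/2}\ge200^{-1/2}-(e^{-10}/15)^{1/2}>0.004^{1/2}.$$
So $\lambda_{\kappa+1}\le0.996$. For $c\ge1000$ this number lies in $(\lambda_-,\lambda_+)$, and Theorem 3.2 gives $\lambda_{\kappa+1}\le\lambda_-$.

Put $\delta=\|(I-P)\Pi\|$, so that $\delta\le e^{-c/200}/\sqrt{15}$ by (9). Let $P'=\Pi+(I-\Pi)P(I-\Pi)$. The difference
$$P-P'=\Pi(P-I)+(I-\Pi)(P-I)\Pi$$
has norm at most $2\delta$. Since $P$ is PSD, Weyl's inequality gives $\|P'-\Pi\|=\lambda_{\kappa+1}(P')\le\lambda_-+2\delta$. Thus $\|P-\Pi\|\le\lambda_-+4\delta$. ∎

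## 4 Convergence and generalizations

### 4.1 Version with doubly stochastic constraints

Ryner and Karlsson identified the doubly stochastic fixed points with the critical points of a functional. In our notation it is, up to an additive constant,
$$\Psi(\gamma)=\sum_{x,y}\gamma(x,y)\log\frac{\gamma(x,y)}{k(x,y)}-\frac{2c}3\operatorname{tr}P^3 .$$
The function $\operatorname{tr}P^3$ is convex on the PSD cone, which the iteration preserves when $k$ is PSD. This makes (1) a concave-convex procedure [18], to which we apply the convergence argument of [1].

**Theorem 4.1.** *Let $k$ be PSD and $c>0$. From any initial chain, the doubly stochastic iteration converges to a fixed point. Whenever $P_n$ is PSD and doubly stochastic, in particular for $n\ge1$,*
$$\lambda_i(P_{n+1})\ge2c\,\lambda_i(P_n)^2\big(1-\lambda_i(P_{n+1})^2\big)\qquad\text{for all }i. \tag{12}$$

*Proof.* For $n\ge1$ the chain $\gamma_n$ is PSD, and $0\le L_{p_n}\le2N$. Hence there is $\eta>0$, independent of $n$, such that
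$$\gamma_{n+1}(x,y)\gamma_{n+1}(x',y')\ge\eta\,\gamma_{n+1}(x,y')\gamma_{n+1}(x',y).$$
Summing over $x'$ and $y'$ gives $\gamma_{n+1}\ge\eta/N^2$. So the iterates stay in a compact set on which $\Psi$ is analytic.

We work in the affine space of symmetric matrices with uniform marginals. Functions of the form $h(x)+h(y)$ are orthogonal to its tangent space. Modulo such functions, $\log(\gamma_{n+1}/k)$ equals $2c\langle r_x,r_y\rangle$ computed for $\gamma_n$, and this is the gradient of $\frac{2c}3\operatorname{tr}P^3$ at $\gamma_n$. Hence $\nabla\Psi(\gamma_n)$ is the tangential projection of $\log(\gamma_n/\gamma_{n+1})$. In the Euclidean norm, we obtain
$$|\nabla\Psi(\gamma_n)|\le C_1|\gamma_{n+1}-\gamma_n| . \tag{13}$$

Put $U=P_{n+1}-P_n$. By the same identity, the entropy term of $\Psi$ decreases by $\mathrm{KL}(\gamma_n\|\gamma_{n+1})-2c\operatorname{tr}(P_n^2U)$ in one step. Expanding $\operatorname{tr}(P_n+U)^3$ and using Pinsker's inequality gives
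$$\Psi(\gamma_n)-\Psi(\gamma_{n+1})=\mathrm{KL}(\gamma_n\|\gamma_{n+1})+\frac{2c}3\operatorname{tr}\big((2P_n+P_{n+1})U^2\big)\ge\frac12|\gamma_{n+1}-\gamma_n|^2. \tag{14}$$

Let $\gamma_*$ be an accumulation point and $e_n=\Psi(\gamma_n)-\Psi(\gamma_*)$, so that $e_n\downarrow0$. If some $e_n=0$, the sequence is eventually constant by (14). Otherwise we use the Łojasiewicz inequality [11]: near $\gamma_*$, analyticity gives $|\Psi-\Psi(\gamma_*)|^{1-\theta}\le C_2|\nabla\Psi|$ for some $\theta\in(0,1)$. While $\gamma_n$ is in that neighborhood, (13) and (14) imply
$$e_n^\theta-e_{n+1}^\theta\ge\theta e_n^{\theta-1}(e_n-e_{n+1})\ge\frac{\theta}{2C_1C_2}|\gamma_{n+1}-\gamma_n| .$$
Summing from an index at which $\gamma_n$ is close enough to $\gamma_*$ shows that the sequence stays in the neighborhood and has finite length. It therefore converges to $\gamma_*$. By (13), $\nabla\Psi(\gamma_*)=0$, which is (2).

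For (12), assume $\lambda_i(P_n)>0$. Let $t$ be a unit vector in the span of the first $i$ eigenvectors of $P_n$. Put $u=P_nt$ and $\rho=\langle u,P_{n+1}u\rangle/\|u\|^2$. By (4), Lemma 3.1(ii) applies to $\gamma_{n+1}$ with $f=u$, and gives
$$\rho\ge2c\|u\|^2(1-\rho^2)\ge2c\,\lambda_i(P_n)^2(1-\rho^2).$$
By the Courant-Fischer theorem, we can choose $t$ so that $\rho\le\lambda_i(P_{n+1})$. ∎

Combining this with Theorem 3.4 gives an unconditional guarantee. **For every data set, every Gaussian prior, every initialization and every $c\ge1000$, the doubly stochastic iteration converges to a clustering in the sense of Theorem 3.4(a) and (d).**

By (12), an eigenvalue that exceeds $\lambda_-$ at some step is at least $\lambda_+$ in the limit. If we start from the doubly stochastic scaling of the prior, the number of clusters is therefore at least the number of its eigenvalues above $\lambda_-\approx1/(2c)$.

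### 4.2 Early stopping and truncation of eigenvectors

In either version of (1), suppose that $\max|L_{p_n}-L_{p_{n-1}}|\le\eta$. Then $\gamma_n$ satisfies (2) exactly for the prior $ke^{c(L_{p_n}-L_{p_{n-1}})}$, with $\Lambda$ replaced by $\Lambda e^{2c\eta}$. If $\eta\le1/4000$ and $c\ge2000\log(e\Lambda)$, Theorem 3.4(c) gives a partition with
$$\|P_n-\Pi\|^2\le C\Big(\frac{\log(e\Lambda)}c+2\eta\Big).$$
So a single small step certifies that the current iterate is close to a clustering.

In the truncated method of [15, Section 4.2], $L_p$ is computed from the leading eigenvectors only. A decomposition as in (4) still holds when $t$ is one of them. Hence Theorem 3.2 holds for every retained eigenvalue.

## 5 Examples

### 5.1 Sharpness of the rates

Let $k$ equal $1$ on the diagonal and $\Lambda$ elsewhere, and let $p(x,y)=\lambda1_{x=y}+(1-\lambda)/N$. Then $L_p=2N\lambda^2$ off the diagonal. So $p$ is a fixed point of both versions exactly when
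$$\Lambda\Big(1+\frac{N\lambda}{1-\lambda}\Big)=e^{2cN\lambda^2}. \tag{15}$$
For $0<\lambda<1$, every $f$ of mean zero and every orthogonal projection $\Pi$ satisfy $\|(P-\Pi)f\|\ge\min\{\lambda,1-\lambda\}\|f\|$. The intermediate value theorem gives the following roots of (15).

- For $N=2$, $\Lambda=1$ and $c\to\infty$, there is a root $\lambda=\frac1{2c}+O(c^{-3})$. Thus Theorem 3.4(d) is optimal up to $O(c^{-3})$. Another root has $1-\lambda\sim2e^{-4c}$, so the isolation in (a) cannot be better than exponential in $c$.
- For $N=2$, fixed $\Lambda>1$ and $c\to\infty$, there is a root with $\lambda^2\sim(\log\Lambda)/(4c)$. This matches (c).
- For $\Lambda=1$, fixed $c$ and $N\to\infty$, there is a root with $\lambda^2\sim(\log N)/(4cN)$. Taking $f$ supported on two points shows that the logarithm in (b) is needed.

In the last example $\operatorname{tr}P\to\infty$, although only one eigenvalue is near $1$. The trace, used in [15] to estimate the number of clusters, can therefore mislead. In the setting of (d), the number of clusters is the number of eigenvalues above $1/2$.

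### 5.2 Resolution for Gaussian priors

Ryner and Karlsson interpret $c$ as a resolution parameter. The next result shows that the corresponding length is of order $\sqrt{\epsilon/c}$, where $\epsilon$ is the bandwidth parameter. It also accounts for multiple solutions, since no separation between blocks is required in (ii).

**Theorem 5.1.** *Let $X\subset\mathbb R^d$, $k(x,y)=e^{-|x-y|^2/\epsilon}$ and $c\ge1000$.*

*(i) At any fixed point, let $\Pi$ be as in Theorem 3.4, and let $u$ be the centered coordinate of $x$ along any unit vector. Then*
$$\|u-\Pi u\|\le\sqrt{\epsilon/(3c)}+e^{-c/200}\|u\| .$$

*(ii) Let $0<\theta\le1$ and $\eta=\theta^3/(72c)$, and assume $e^{-c}\le\eta\theta$. Suppose that $X$ is partitioned into blocks, each with at least $\theta N$ points and diameter at most $\sqrt{\eta\epsilon}$. Then there is a row-normalized fixed point in which every row is within $\ell^1$ distance $1/(24c)$ of the uniform distribution on its block.*

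*Proof.* (i) Lemma 3.1(ii) applies to $u$ with $1/\epsilon$ in place of $c$. Let $E$ be the projection onto the first $\kappa$ eigenvectors, and put $u_0=Eu$, $u_1=u-u_0$ and $f=u_0+u_1/\lambda_-$. Then $\langle f,Pf\rangle\le\langle u,f\rangle$, so the lemma gives
$$\|u_0\|^2+\|u_1\|^2/\lambda_-\le\epsilon/2+\|u_0\|^2+\lambda_-\|u_1\|^2 .$$
Hence $\|u_1\|^2\le\epsilon/(3c)$. Since $E$ and $\Pi$ have equal rank,
$$\|(I-\Pi)E\|=\|(I-E)\Pi\|\le\delta/(1-\lambda_-)\le e^{-c/200},$$
with $\delta$ as in Step 5. The claim follows by the triangle inequality.

(ii) Let $\mathcal D$ be the compact convex set of symmetric matrices $L$ with zero diagonal, with $0\le L\le\eta/c$ inside blocks and $1\le L\le2N^2$ between blocks. For $L\in\mathcal D$, let $p$ be the row normalization of $ke^{-cL}$.

The entries of $ke^{-cL}$ lie in $[e^{-2\eta},1]$ inside blocks and are at most $\eta\theta$ between blocks. If $x$ lies in the block $B$, it follows that $|p(x,y)-1_B(y)/|B||\le3\eta/(\theta N)$ for all $y$. Also $\pi\ge\max\{\theta/(2N),N^{-2}\}$.

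Therefore $L_p\le72\eta^2/\theta^3=\eta/c$ inside blocks. Between blocks,
$$1\le\|p(x,\cdot)-p(y,\cdot)\|_{\ell^1}^2\le L_p(x,y)\le2N^2 .$$
Thus $L\mapsto L_p$ maps $\mathcal D$ continuously into itself, and Brouwer's theorem applies. ∎

### 5.3 Oscillation on high dimensional data

Theorem 4.1 has no analogue for row normalization, because the stationary mass can move back and forth between two parts of the data.

**Theorem 5.2.** *For every $c>0$ there is a finite Euclidean set $X=A\cup B$ with the following property. Let $k(x,y)=e^{-|x-y|^2}$, and start the row-normalized iteration at $\gamma_0\propto k$. Then $\pi_n(A)\ge0.99$ for even $n$, and $\pi_n(A)\le0.01$ for odd $n$. Moreover, every $P_n$ has an eigenvalue in $[\frac13,\frac23]$.*

*Proof.* We choose $b$ large in terms of $c$, and then $d$ large in terms of $b$ and $c$. Implied constants depend only on $c$. Put
$$R=e^{cb^2/4},\qquad\beta_A=\sqrt{2\log b},\qquad\beta_B=\beta_A+2d^{-1/2}\log R .$$
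Place $A$ and $B$ in orthogonal copies of $\mathbb R^{d+1}$. The half $G\in\{A,B\}$ consists of the points
$$\big(\sqrt{\beta_G/2}\;d^{-1/4}\omega,\ \tfrac12\chi(\omega)\big),\qquad\omega\in\{\pm1\}^d,\quad\chi(\omega)=\textstyle\prod_i\omega_i .$$
Then $k(x,y)=v(x)v(y)g(x,y)$, where $v$ is constant on each half and $v_A/v_B=R$. We have $g=1$ between the halves, and inside $G$,
$$g=\exp\big(\beta_G\,\omega\cdot\omega'/\sqrt d+\tfrac12\chi(\omega)\chi(\omega')\big).$$
Let $\|\cdot\|_{j,G}$ be the $L^j$ norm for the uniform probability on $G\times G$. As $d\to\infty$,
$$\|g\|_{j,G}^j=\cosh\tfrac j2\,\cosh^d\tfrac{j\beta_G}{\sqrt d}+\sinh\tfrac j2\,\sinh^d\tfrac{j\beta_G}{\sqrt d}\longrightarrow b^{j^2}\cosh\tfrac j2 . \tag{16}$$

Let $\{H,J\}=\{A,B\}$. Say that a positive symmetric kernel $K$ *favors* $H$ if it is invariant under the symmetries of each cube separately, and if for some $0<z\le1/R$,
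$$e^{-1/10}g\le K\le g\ \text{ on }H\times H,\qquad K=z\ \text{ on }H\times J,\qquad\|K\|_{2,J}\le2e^{3c}b^2z^2 .$$
The kernel $k/v_A^2$ favors $A$. We show that if $K$ favors $H$ and $p$ is its row normalization, then $K'=ke^{-cL_p}/v_J^2$ favors $J$.

The distribution $\pi$ is uniform on each half. By (16), $b\le\|K\|_{1,H}\le2b$, and so $z/(3b)\le\pi(J)\le2z/b$. The probabilities of staying in the same half are $\theta_H=1-O(z)$ and $\theta_J=O(b^2z)$.

Write $r_x=\bar r_x+\rho_x$, where $\bar r_x$ is the average of $r_x$ on each half. For $x\in G$, the function $\rho_x$ is supported on $G$, and
$$e_G:=\|\rho_x\|^2=\frac{\theta_G^2}{\pi(G)}\Big(\frac{\|K\|_{2,G}^2}{\|K\|_{1,G}^2}-1\Big).$$
Thus $e_J\le\|K\|_{2,J}^2/(z^2\pi(J))=O(b^5z)$, while (16) gives $0.9b^2\le e_H\le1.5b^2$. For $x\in H$ and $y\in J$ we also have
$$\|\bar r_x-\bar r_y\|^2=\frac{(1-\theta_H-\theta_J)^2}{\pi(H)\pi(J)}=O(b^5z).$$
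The quantity $b^5z\le b^5/R$ is arbitrarily small for large $b$. Hence $L_p\le4e_J\le1/(10c)$ on $J\times J$. On $H\times J$, the distance $L_p$ is a constant $l=e_H+O(b^5z)$, which lies in $[b^2/2,2b^2]$.

It remains to treat $H\times H$. For nonempty $T\subseteq\{1,\dots,d\}$, the character $\chi_T=\prod_{i\in T}\omega_i$ on $H$, extended by zero, is an eigenfunction of $P$. Its eigenvalue $\mu_T$ depends only on $|T|$, and
$$\langle\rho_x,\rho_y\rangle=\sum_{T\ne\emptyset}\frac{\mu_T^2}{\pi(H)}\chi_T(x)\chi_T(y).$$
The coefficients sum to $e_H$. The one with $|T|=d$ is at most $1.1$. Each of the others occurs at least $d$ times, so their combined contribution has mean square at most $e_H^2/d$. By Chebyshev's inequality,
$$L_p(x,y)=2e_H-2\langle\rho_x,\rho_y\rangle\ge2l-3$$
outside a fraction $O(b^4/d)$ of $H\times H$.

We can now check the three conditions for $K'$. On $J\times J$ we have $e^{-1/10}g\le K'\le g$. Between the halves, $K'$ equals $z'=(v_H/v_J)e^{-cl}\le1/R$. Finally, Hölder's inequality gives, for large $d$ and uniformly in $K$,
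$$\|K'\|_{2,H}\le z'^2\Big(e^{3c}\|g\|_{2,H}+e^{4cb^2}\|g\|_{4,H}\,O(bd^{-1/4})\Big)\le2e^{3c}b^2z'^2 .$$
So the favored half alternates, which proves the claim about $\pi_n$.

For the eigenvalue, let $W_\pm$ be the $K$-weight of the pairs in $H\times H$ with $\chi(\omega)\chi(\omega')=\pm1$. For $g$ the corresponding ratio tends to $e$, so $e^{0.85}\le W_+/W_-\le e^{1.15}$. The eigenvalue of $\chi1_H$ is $\theta_H(W_+-W_-)/(W_++W_-)$, which lies in $[\frac13,\frac23]$. ∎

### 5.4 Comparison with earlier work and discussion

The convergence result of [15] chooses $c$ after the prior. It is therefore consistent with Theorem 5.2, where the data are chosen after $c$. Theorems 4.1 and 5.2 give a reason to prefer the doubly stochastic version, in addition to the robustness to noise proved in [9].

Unlike the guarantees in [4, 12, 14, 17], Theorem 3.4 assumes neither a gap nor a cluster model. This has a practical consequence. Every fixed point under strong feedback has a clean block structure, possibly a single block or all singletons. A clean spectrum after feedback is thus not in itself evidence of clusters in the data.

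The constants $100$ and $1000$ have not been optimized. Our results require a prior that is symmetric before row normalization, so they do not cover the point-dependent bandwidths used in the microscopy example of [15].

## 6 Future work

We have described the fixed points of the feedback and determined which normalization converges for all Gaussian priors. It remains to treat non-reversible priors, and to determine which fixed point is selected when the iteration starts from a noisy sample. It would also be interesting to know whether the bound of Theorem 3.2 can be sharpened to $2c\lambda^2\le\operatorname{artanh}\lambda$, which holds with equality in the two-point example with $\Lambda=1$.
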